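# Coherent Passive Equalization with Delay and the Fewest Noise Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive coherent equalizer attenuates the output of a quantum channel by mixing it with auxiliary noise fields. For multimode passive linear channels with thermal inputs, this paper determines how many such fields are needed, and how cold they must be, to guarantee a given bound on the error power spectrum density. The answer is exact for static channels, and for dynamic channels when an arbitrary finite delay is allowed. Although the design problem is nonconvex, it is decided by the inertia of one Hermitian matrix pencil. In the same setting we obtain a formula for the optimal cost with any given noise fields, and show that noise fields are needed only if some output modes of the channel are entanglement breaking. Without delay the count can differ: we give an $n$-mode dynamic channel which needs $n$ noise fields without delay and none with it.

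## 1. Introduction

This paper asks how many auxiliary noise fields a coherent equalizer needs. In the problem of Ugrinovskii and James [1], an $n$-mode message passes through a passive linear quantum channel with a thermal environment. A second passive system is to restore it in the mean-square sense. Such a system can attenuate its input only by mixing it with another field. Each of these *noise channels* is a physical port that must be supplied with a cold field, and [1] takes all of them to be in the vacuum state.

In the existing theory, the number of noise channels is a by-product of the design. The method of [1] first chooses the block $H_{11}$ of the filter that acts on the received field. It then adds as many noise channels as the normal rank of $I-H_{11}^\dagger H_{11}$ [1, Remark 2]. The later methods [3, 4] use strictly contractive $H_{11}$, and hence $n$ noise channels.

Minimal noise counts have been studied for realizing a *given* linear system [5] or Gaussian channel [6]. Here only the performance is prescribed. Limiting the number of noise channels then imposes a rank constraint, which destroys the convexity used in [1, 3, 4]. To our knowledge, the answer is known only for a static single-mode channel. There the optimal filter uses a noise channel exactly when the thermal noise exceeds a threshold [1, 2].

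We solve the problem for all static channels. We also solve it for all dynamic channels when the message may be recovered with a finite lag, as in classical fixed-lag smoothing [7]. The lag is not prescribed in advance. Theorem 1 gives a necessary and sufficient condition on the number and the intensities of the noise channels. In this setting it has four consequences.

- The optimal cost is given by an eigenvalue formula. As a special case, the formula evaluates the semidefinite program of [1, Section 5].
- The linear matrix inequality (LMI) proposed in [1] as a sufficient threshold test acquires an exact meaning. At an attainable cost, it is feasible at some frequency if and only if $n$ noise channels are needed.
- If $k$ noise channels are needed, then at some frequency a $k$-dimensional space of output modes is entanglement breaking.
- Noise channels can be shared. There are $n$ independent beamsplitter channels which each need one noise channel, yet need only one together.

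At a single frequency, the existence criterion can be deduced from the theorem of Li and Sze on isotropic subspaces [8]. That does not suffice for a dynamic channel, because solutions must be chosen continuously in frequency from nonconvex sets. The main technical step is to prove that these sets are connected.

For dynamic channels at zero lag, which is the setting of [1], our results are partial. The condition of Theorem 1 remains necessary, but an example shows that it is not sufficient. We also describe all zero-lag equalizers without noise channels whose cost lies below a natural level.

Section 2 states the problem, and Section 3 develops two tools. Section 4 contains the solution, and Section 5 treats zero lag. Examples and conclusions follow in Sections 6 and 7.

**Notation.** For a Hermitian matrix $X$, $n_-(X)$ is the number of negative eigenvalues, $\lambda_k(X)$ is the $k$-th smallest eigenvalue, and $\boldsymbol\sigma(X)$ is the largest. We write $X[v]=v^\dagger Xv$. A subspace is *$X$-neutral* if $X[v]=0$ on it, and *$X$-negative* if $X[v]<0$ for its nonzero vectors. For a square matrix, $\operatorname{Re}X=(X+X^\dagger)/2$. The set $\bar{\mathbf R}=\mathbf R\cup\{\infty\}$ is regarded as a circle. A square matrix function is *inner* if it is bounded and analytic in $\operatorname{Re}s>0$ and unitary almost everywhere on the imaginary axis.

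## 2. Coherent equalization with prescribed noise channels

### 2.1. The channel and the equalizer

The channel is a rational inner transfer function $G(s)$, as in [1]. It is *static* if $G$ is constant. The received field is $y=G_{11}u+G_{12}w$, where $u$ is the message and $w$ is the environment. Both $u$ and $y$ have $n$ modes, and on the imaginary axis

$$G_{11}G_{11}^\dagger+G_{12}G_{12}^\dagger=I. \tag{1}$$

An *equalizer with $r$ noise channels* is an $(n+r)\times(n+r)$ inner function $H(s)$. Its first $n$ outputs are $\hat u=H_{11}y+H_{12}z$, where $z$ is an $r$-mode noise field. The rational equalizers are the finite-dimensional passive filters of [1].

The fields $u,w,z$ are mutually uncorrelated thermal white noises, with power spectrum densities $I+\Sigma_u$, $I+\Sigma_w$, $I+\Sigma_z$. The matrices $\Sigma_u,\Sigma_w,\Sigma_z$ are positive semidefinite; they are the transposes of those in [1]. The eigenvalues

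$$0\le\tau_1\le\dots\le\tau_r$$

of $\Sigma_z$ are the *intensities* of the noise channels. Vacuum has intensity zero.

Fix a nonconstant scalar inner function $\delta(s)$ as the unit of delay. Examples are a pure delay $e^{-sT}$ and a lossless cavity $(a-s)/(a+s)$, with $T,a>0$. The error at *lag* $\ell\in\{0,1,2,\dots\}$ is $e=\hat u-\delta^\ell u$. Write $\tilde H=\delta^{-\ell}H$ and $K=I+\Sigma_u$. The error power spectrum density is

$$\begin{aligned}P_e={}&(\tilde H_{11}G_{11}-I)K(\tilde H_{11}G_{11}-I)^\dagger\\&+\tilde H_{11}G_{12}(I+\Sigma_w)G_{12}^\dagger\tilde H_{11}^\dagger+\tilde H_{12}(I+\Sigma_z)\tilde H_{12}^\dagger .\end{aligned}$$

On the imaginary axis, define

$$N=G_{12}\Sigma_wG_{12}^\dagger,\quad \Psi=G_{11}\Sigma_uG_{11}^\dagger+N,\quad B=G_{11}K,\quad D=\Sigma_u+2I.$$

By (1) and the unitarity of $\tilde H$,

$$P_e=\tilde H_{11}\Psi\tilde H_{11}^\dagger+\tilde H_{12}\Sigma_z\tilde H_{12}^\dagger-2\operatorname{Re}(\tilde H_{11}B)+D. \tag{2}$$

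### 2.2. Statement of the problem

The *cost* of an equalizer at lag $\ell$ is $\operatorname{ess\,sup}_\omega\boldsymbol\sigma(P_e(i\omega))$. The equalizer *guarantees* $\gamma$ if its cost is less than $\gamma^2$.

**Problem 1.** Given $\gamma>0$, find all $r$ and $\tau_1,\dots,\tau_r$ for which some equalizer guarantees $\gamma$ at some lag.

The answer will be expressed through

$$\Phi_\gamma=\begin{bmatrix}\Psi&-B\\-B^\dagger&D-\gamma^2I\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},$$

and their extensions

$$\hat\Phi_\gamma=\begin{bmatrix}\Psi&0&-B\\0&\Sigma_z&0\\-B^\dagger&0&D-\gamma^2I\end{bmatrix},\qquad \hat J=\begin{bmatrix}I_q&0\\0&-I_n\end{bmatrix},\qquad q=n+r.$$

The matrix $V=[\tilde H_{11}\ \ \tilde H_{12}]^\dagger$ satisfies $V^\dagger V=I_n$, and (2) becomes

$$P_e-\gamma^2I=\begin{bmatrix}V\\I\end{bmatrix}^\dagger\hat\Phi_\gamma\begin{bmatrix}V\\I\end{bmatrix}. \tag{3}$$

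## 3. A framework for the synthesis

### 3.1. The problem at a single frequency

For $q\ge n$ and a Hermitian matrix $M$ of size $q+n$, let

$$\mathcal S(M)=\left\{V\in\mathbf C^{q\times n}:\ V^\dagger V=I,\ \begin{bmatrix}V\\I\end{bmatrix}^\dagger M\begin{bmatrix}V\\I\end{bmatrix}<0\right\}.$$

**Lemma 1.** (a) *The set $\mathcal S(M)$ is nonempty if and only if*

$$n_-(M-\theta\hat J)\ge n\qquad\forall\theta\in\mathbf R. \tag{4}$$

(b) *If $\mathcal S(M)$ is nonempty, it is path connected.*

Part (a) also follows from [8, Theorem 3.1], applied to the Hermitian pair $(M+\epsilon I)\oplus I_n$, $\hat J\oplus0_n$ with small $\epsilon>0$. We have not found (b) in the literature. We prove both parts directly. Step 3 uses a critical point argument of the kind familiar from Brockett's sorting flows [9].

*Proof:* The map $V\mapsto\operatorname{range}\begin{bmatrix}V\\I\end{bmatrix}$ identifies $\mathcal S(M)$ homeomorphically with the set of $n$-dimensional subspaces that are $\hat J$-neutral and $M$-negative. Such a subspace is negative for every $M-\theta\hat J$, so (4) is necessary. In this description, the claims are invariant under simultaneous congruence of $M$ and $\hat J$.

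Assume (4). We prove nonemptiness and connectedness by induction on $n$. For $n=0$ the set is a point.

*Step 1: reduction to simple eigenvalues.* Condition (4) survives small perturbations of $M$. Indeed, it holds automatically for $|\theta|>\|M\|$, and $\lambda_n(M-\theta\hat J)$ is uniformly negative on compact intervals.

The discriminant of $\det(M-\mu\hat J)$ with respect to $\mu$ is a polynomial in the entries of $M$, and it is nonzero for a suitable diagonal $M$. Hence there are matrices $M'>M$, arbitrarily close to $M$, for which the pencil $M'-\mu\hat J$ has simple eigenvalues. We have $\mathcal S(M')\subset\mathcal S(M)$. Moreover, any two given points of $\mathcal S(M)$ lie in $\mathcal S(M')$ when $M'$ is close enough to $M$. We may therefore assume that the eigenvalues are simple.

Eigenvectors for $\mu$ and $\mu'$ are orthogonal with respect to both forms unless $\mu'=\bar\mu$.

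*Step 2: a nonreal eigenvalue.* Suppose $Mg=\mu\hat Jg$ and $Mf=\bar\mu\hat Jf$, with $f,g\neq0$ and $\operatorname{Im}\mu>0$. Since $\hat J$ is nonsingular, we can normalize $f^\dagger\hat Jg=1$. Let $\mathcal W$ be the span of the other eigenvectors. For $v=\xi f+\eta g+w$ with $w\in\mathcal W$,

$$\hat J[v]=2\operatorname{Re}(\bar\xi\eta)+\hat J[w],\qquad M[v]=2\operatorname{Re}(\mu\bar\xi\eta)+M[w].$$

On $\mathcal W$ the form $\hat J$ has signature $(q-1,n-1)$. For each real $\theta$, the form $M-\theta\hat J$ has exactly one negative eigenvalue on $\operatorname{span}(f,g)$. So the restricted pair on $\mathcal W$ satisfies (4) with $n-1$ in place of $n$. By induction, its solution set $\mathcal S'$ is nonempty and path connected.

For $\mathcal L'\in\mathcal S'$, $w_0\in\mathcal W$ and $t\in\mathbf R$, let $\mathcal L(\mathcal L',w_0,t)$ be spanned by the vectors

$$w-(w_0^\dagger\hat Jw)f\quad(w\in\mathcal L'),\qquad g+w_0-\left(\tfrac12\hat J[w_0]+it\right)f. \tag{5}$$

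This subspace is $n$-dimensional and $\hat J$-neutral.

Every $\mathcal L\in\mathcal S(M)$ has this form. To see this, let $\mathcal L_0=\mathcal L\cap\{\eta=0\}$. On $\mathcal L_0$ both forms depend only on $w$. Hence $v\mapsto w$ is injective there, and its image $\mathcal L'$ is neutral and negative. Neutral subspaces of $\mathcal W$ have dimension at most $n-1$. Thus $\dim\mathcal L_0=n-1$, $\mathcal L'\in\mathcal S'$, and $\mathcal L$ contains a vector with $\eta=1$. Neutrality of $\mathcal L$ now forces the coefficients of $f$ shown in (5).

Consider the Gram matrix of $M$ on the vectors (5). Its leading block is the restriction of $M$ to $\mathcal L'$, which is negative definite. Its off-diagonal entries are $w_0^\dagger(M-\bar\mu\hat J)w$. Its last diagonal entry is

$$M[w_0]-(\operatorname{Re}\mu)\hat J[w_0]-2t\operatorname{Im}\mu .$$

In particular, $\mathcal L'\mapsto\mathcal L(\mathcal L',0,1)$ maps $\mathcal S'$ continuously into $\mathcal S(M)$.

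Starting from any point of $\mathcal S(M)$, first increase $t$ to a large value, then shrink $w_0$ linearly to zero, and finally move $t$ to $1$. By the Schur complement, the Gram matrix stays negative definite throughout. So every point is joined to the connected image of $\mathcal S'$, and both claims follow.

*Step 3: all eigenvalues are real.* After a congruence, $\hat J$ is unchanged and $M=\operatorname{diag}(A,-C)$. Here $A$ and $C$ are diagonal, with entries $a_1<\dots<a_q$ and $c_1<\dots<c_n$. Then $\mathcal S(M)$ consists of the isometries with $V^\dagger AV<C$, and

$$n_-(M-\theta\hat J)=\#\{i:a_i<\theta\}+\#\{j:c_j>\theta\}.$$

Condition (4) at $\theta=c_j$ gives $a_j<c_j$. Therefore $\mathcal S(M)$ contains the torus $\mathcal T$ of matrices whose $j$-th column is a unimodular multiple of the coordinate vector $e_j$.

The set $\mathcal S(M)$ is open in the compact manifold of isometries. The function $F(V)=\det(C-V^\dagger AV)$ is positive on it and vanishes on its boundary. So $F$ attains a maximum on each component. Let $V$ be such a maximizer, and put $S=C-V^\dagger AV$. Differentiating $\log F$ along $e^{tX}V$ and $Ve^{tY}$, with $X,Y$ skew-Hermitian, shows that

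$$[A,\,VS^{-1}V^\dagger]=0,\qquad [S^{-1},\,V^\dagger AV]=0 .$$

By the first relation, the range of $V$ is $A$-invariant. By the second, $V^\dagger AV$ commutes with $C$ and so is diagonal. Hence the $j$-th column of $V$ is a unimodular multiple of $e_{\pi(j)}$, for some injection $\pi$.

If some $i<\pi(j)$ is not a value of $\pi$, then rotating column $j$ towards $e_i$ increases $F$. If $j<k$ and $\pi(j)>\pi(k)$, then rotating columns $j,k$ through a small angle $t$ changes the corresponding $2\times2$ factor of $F$ by

$$(c_k-c_j)(a_{\pi(j)}-a_{\pi(k)})\sin^2t>0 .$$

Both cases contradict maximality, so $V\in\mathcal T$. Every component thus meets the connected set $\mathcal T$, and there is only one component. □

### 3.2. Causal approximation

The next lemma combines two classical devices: rational approximation of unitary loops [10] and Frostman shifts of inner functions [11].

**Lemma 2.** *Let $U$ be a continuous function on $\bar{\mathbf R}$ with values in the $q\times q$ unitary matrices, and let $\epsilon>0$. There are a lag $\ell$ and a $q\times q$ inner function $H$ such that $\|\delta(i\omega)^{-\ell}H(i\omega)-U(\omega)\|\le\epsilon$ almost everywhere. If $\delta$ is rational, so is $H$.*

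*Proof:* Put $\zeta=(1-s)/(1+s)$. The loop $U$ is homotopic to $U_0=\operatorname{diag}(\zeta^k,1,\dots,1)$ for some integer $k$. Subdividing the homotopy gives $U=U_m\cdots U_1U_0$, with continuous unitary loops satisfying $\|U_j-I\|<1$ for $j\ge1$.

Write $U_j=(I-iY_j)^{-1}(I+iY_j)$ with $Y_j$ continuous and Hermitian. Approximate each $Y_j$ uniformly by a Hermitian trigonometric polynomial in $\zeta$. This gives a rational function $R$ which is unitary on the imaginary axis, including infinity, and within $\epsilon/2$ of $U$.

Let $p_1,\dots,p_d$ be the poles of $R$ in $\operatorname{Re}s>0$, repeated according to their orders. For a positive integer $L$, set

$$\alpha_j=\delta(p_j)^L,\qquad H=R\prod_{j=1}^d\frac{\delta^L-\alpha_j}{1-\bar\alpha_j\delta^L},\qquad \ell=Ld.$$

The $j$-th scalar factor is inner and vanishes at $p_j$, so $H$ is inner. On the imaginary axis this factor differs from $\delta^L$ by at most $2|\alpha_j|/(1-|\alpha_j|)$. Since $|\delta(p_j)|<1$, these bounds tend to zero as $L\to\infty$. □

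## 4. Characterization of the admissible noise channels

### 4.1. The main result

Define the integer-valued function

$$\rho_\gamma(\theta)=n-\min_{\omega\in\bar{\mathbf R}}n_-\big(\Phi_\gamma(i\omega)-\theta J\big),\qquad\theta\in\mathbf R.$$

It depends only on the channel, its input intensities and $\gamma$. The next theorem shows that it counts the noise channels which must be colder than $\theta$.

**Theorem 1.** *An equalizer with noise intensities $\tau_1,\dots,\tau_r$ which guarantees $\gamma$ at some lag exists if and only if*

$$\#\{j:\tau_j<\theta\}\ \ge\ \rho_\gamma(\theta)\qquad\forall\theta\in\mathbf R. \tag{6}$$

*If $\delta$ is rational, the equalizer can be chosen rational. If the channel is static, the equalizer can be chosen constant and the lag zero.*

*Proof:* We have

$$n_-(\hat\Phi_\gamma-\theta\hat J)=n_-(\Phi_\gamma-\theta J)+\#\{j:\tau_j<\theta\}.$$

By Lemma 1(a), condition (6) therefore says that $\mathcal S_\omega=\mathcal S(\hat\Phi_\gamma(i\omega))$ is nonempty for every $\omega\in\bar{\mathbf R}$.

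*Necessity.* Suppose an equalizer has cost $\gamma^2-\epsilon$ with $\epsilon>0$. For almost every $\omega$, it provides an isometry for which the right side of (3) is at most $-\epsilon I$. The isometries form a compact set, and $\hat\Phi_\gamma$ is continuous on $\bar{\mathbf R}$. Hence such an isometry exists for every $\omega$.

*Sufficiency.* Let $\mathcal U_\omega$ be the set of $q\times q$ unitary matrices whose first $n$ rows form $V^\dagger$ for some $V\in\mathcal S_\omega$. It is a fibre bundle over $\mathcal S_\omega$, whose fibre is the connected group of $r\times r$ unitary matrices. By Lemma 1, $\mathcal U_\omega$ is nonempty and path connected. For a static channel, any element of it is the required equalizer.

In general, the set $\{(\omega,U):U\in\mathcal U_\omega\}$ is open. So $\bar{\mathbf R}$ can be divided into finitely many closed arcs, on each of which one constant matrix belongs to all the sets $\mathcal U_\omega$. At a common endpoint $\omega_0$ of two arcs, join their two matrices by a path in $\mathcal U_{\omega_0}$. By compactness, the whole path lies in $\mathcal U_\omega$ for all $\omega$ near $\omega_0$. Traversing each path on a short enough arc produces a continuous loop $U(\omega)\in\mathcal U_\omega$.

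Along this loop, the right side of (3) is uniformly negative definite. It remains so when $U$ is replaced by a sufficiently close approximation $\delta^{-\ell}H$ from Lemma 2. □

### 4.2. The number of noise channels and the optimal cost

Call $\gamma$ *attainable* if it is guaranteed by some equalizer, with some noise channels, at some lag. For attainable $\gamma$, let $r(\gamma)$ be the least possible number of noise channels.

**Corollary 1.** (a) *The level $\gamma$ is attainable if and only if $\rho_\gamma(\theta)\le0$ for all $\theta\le0$. In that case*

$$r(\gamma)=\max_{\theta>0}\rho_\gamma(\theta). \tag{7}$$

(b) *For attainable $\gamma$ and $1\le k\le r(\gamma)$, let $\theta_k=\min\{\theta:\rho_\gamma(\theta)\ge k\}>0$. The solutions of Problem 1 are given by*

$$r\ge r(\gamma),\qquad \tau_k<\theta_k\quad(1\le k\le r(\gamma)).$$

(c) *For given $r$ and $\Sigma_z$, the infimum of the cost over all equalizers and lags is*

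$$2\max_{\omega\in\bar{\mathbf R}}\ \max_{\theta\in\mathbf R}\ \lambda_n\big(\hat\Phi_0(i\omega)-\theta\hat J\big). \tag{8}$$

*Proof:* We have $\rho_\gamma\le n$, and $\rho_\gamma(\theta)=0$ for large $|\theta|$. The left side of (6) vanishes for $\theta\le0$. For $\theta>0$ it is at most $r$, with equality for vacuum noise. This proves (a).

For $1\le k\le n$, the set $\{\theta:\rho_\gamma(\theta)\ge k\}$ is the projection of the compact set of pairs $(\omega,\theta)$ with $\lambda_{n-k+1}(\Phi_\gamma-\theta J)\ge0$. So the minima $\theta_k$ exist, and (b) restates (6).

For (c), use the identity

$$\hat\Phi_\gamma-\theta\hat J=\hat\Phi_0-\left(\theta-\tfrac12\gamma^2\right)\hat J-\tfrac12\gamma^2I.$$

The maximum in (8) is attained, since the eigenvalue tends to $-\infty$ uniformly as $|\theta|\to\infty$. Hence (6) holds exactly when (8) is less than $\gamma^2$. The proof of Theorem 1 is valid with any real number in place of $\gamma^2$, so (c) follows. □

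**Remark 1.** At a given frequency, the inertia of $\Phi_\gamma-\theta J$ changes only at the real eigenvalues of $J\Phi_\gamma$. Since $n_-$ is lower semicontinuous, only these values of $\theta$ need to be examined in (7). There are at most $2n$ of them.

With $n$ vacuum channels, every contraction occurs as a block $\tilde H_{11}(i\omega)$. In that case, restricting $\omega$ in (8) to a grid gives the value of the gridded semidefinite program of [1, Section 5].

**Remark 2.** The LMI of [1, Theorem 2] is $\vartheta\Phi_\gamma(i\omega)-J\ge0$ with $\vartheta>0$. It says that $n_-(\Phi_\gamma-\vartheta^{-1}J)=0$. For attainable $\gamma$, it is therefore feasible at some frequency if and only if $r(\gamma)=n$. The reciprocal of the multiplier is a strict upper bound on the admissible intensity $\tau_n$.

Increasing $\Sigma_w$ increases $\Phi_\gamma$. So for fixed $\gamma$, the number $r(\gamma)$ is nondecreasing in $\Sigma_w$ for as long as $\gamma$ remains attainable. The LMI marks the last of at most $n$ thresholds.

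### 4.3. Relation to entanglement-breaking channels

At a fixed frequency, the output mode $v^\dagger y$ with $|v|=1$ comes from a one-mode thermal attenuator. Its transmissivity is $|G_{11}^\dagger v|^2$, and it adds $N[v]$ thermal photons. Such an attenuator is entanglement breaking exactly when $N[v]\ge|G_{11}^\dagger v|^2$ [12]. Thus

$$\nu=\max_{\omega\in\bar{\mathbf R}}\big(n-n_-(N-G_{11}G_{11}^\dagger)\big)$$

is the largest dimension of a space of entanglement-breaking output modes at one frequency.

**Theorem 2.** *For every attainable $\gamma$, we have $r(\gamma)\le\nu$. If also $\gamma\le1$, then $r(\gamma)=0$. In particular, if $N<G_{11}G_{11}^\dagger$ on $\bar{\mathbf R}$, then every attainable level is guaranteed at some lag without noise channels.*

*Proof:* Expanding the form gives

$$\Phi_\gamma[(v,x)]=K[G_{11}^\dagger v-x]+(N-G_{11}G_{11}^\dagger)[v]+(1-\gamma^2)|x|^2. \tag{9}$$

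On the subspace $x=G_{11}^\dagger v$, this equals $(N-\gamma^2G_{11}G_{11}^\dagger)[v]$. The form $J$ is nonnegative there by (1). Hence

$$n_-(\Phi_\gamma-\theta J)\ge n_-(N-\gamma^2G_{11}G_{11}^\dagger)\qquad(\theta>0). \tag{10}$$

For $\gamma\ge1$ the right side is at least $n-\nu$, and (7) gives the claim.

Now let $\gamma\le1$, and fix $\omega$. Since $\gamma$ is attainable, $\mathcal S_\omega$ is nonempty for some choice of noise channels. Let $V_1$ be the upper $n\times n$ block of one of its elements. For $x\neq0$ and $v=V_1x$, we have $\Phi_\gamma[(v,x)]<0$ and $|G_{11}^\dagger v|\le|x|$. By (9),

$$(N-\gamma^2G_{11}G_{11}^\dagger)[v]<0 .$$

So $V_1$ is invertible, and the right side of (10) equals $n$. □

**Remark 3.** The proof is pointwise in frequency. It shows that if the LMI of Remark 2 holds at a frequency for an attainable $\gamma$, then $N\ge G_{11}G_{11}^\dagger$ at that frequency. At attainable levels, the hypothesis of [1, Theorem 2] therefore forces every output mode to be entanglement breaking at every frequency.

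## 5. Equalization at zero lag

Condition (6) is necessary at every lag. The next theorem shows that at zero lag, dynamics are of no use to an equalizer without noise channels. Its assumption is $\gamma^2I\le D$. For scalar $\Sigma_u$, this only asks the filter to do better than discarding $y$ and emitting vacuum.

**Theorem 3.** *Suppose $\ell=0$, $r=0$ and $\gamma^2I\le D$.*

(a) *Every equalizer which guarantees $\gamma$ is a constant unitary matrix.*

(b) *Suppose one such equalizer exists, and absorb it into the channel, so that $H=I$ guarantees $\gamma$. Then all of them are given by $H=(I-iY)^{-1}(I+iY)$, where $Y$ is Hermitian and*

$$\begin{bmatrix}I-iY\\I+iY\end{bmatrix}^\dagger\Phi_\gamma(i\omega)\begin{bmatrix}I-iY\\I+iY\end{bmatrix}<0\qquad\forall\omega\in\bar{\mathbf R}. \tag{11}$$

*The set of such $Y$ is convex.*

*Proof:* (a) Let $W=HB$, which is bounded and analytic in $\operatorname{Re}s>0$. By (2), on the imaginary axis

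$$2\operatorname{Re}W=H\Psi H^\dagger+D-P_e\ge\epsilon I$$

for some $\epsilon>0$. The Poisson formula extends the bound $2\operatorname{Re}W\ge\epsilon I$ to the half-plane. Hence $W^{-1}$ is bounded and analytic there, and so is $H^{-1}=BW^{-1}$. On the axis $H^{-1}=H^\dagger$. Each entry of $H$ and its complex conjugate are thus both boundary values of bounded analytic functions, so $H$ is constant.

(b) By the proof of (a), $\operatorname{Re}B>0$ and $\operatorname{Re}(HB)>0$. So $I+H$ is invertible, and $H$ has the stated form. Multiplying (3) by $I-iY$ on the left and $I+iY$ on the right shows that $H$ guarantees $\gamma$ exactly when (11) holds. The left side of (11) is an affine function of $Y$ plus

$$Y(\Psi+B+B^\dagger+D-\gamma^2I)Y .$$

The middle factor is positive definite, so a Schur complement turns (11) into an LMI in $Y$. □

## 6. Examples

### 6.1. Equalization of parallel beamsplitters

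Consider $n$ independent static channels $y_j=k_ju_j+\sqrt{1-k_j^2}\,w_j$ with $0<k_j<1$. Let $\Sigma_u=\sigma_u^2I$, and let $w_j$ have intensity $\sigma_j^2$. Put

$$\psi_j=k_j^2\sigma_u^2+(1-k_j^2)\sigma_j^2,\qquad b_j=k_j(1+\sigma_u^2),\qquad \varepsilon=\sigma_u^2+2-\gamma^2,$$

and assume $\varepsilon>0$. Associate with channel $j$ the possibly empty compact interval

$$\mathcal I_j=\{\theta:(\psi_j-\theta)(\varepsilon+\theta)\ge b_j^2\}.$$

**Proposition 1.** *The level $\gamma$ is attainable if and only if every $\mathcal I_j$ lies in $(0,\infty)$. In that case, $r(\gamma)$ is the largest number of these intervals which have a common point.*

*Proof:* The matrix $\Phi_\gamma-\theta J$ is the direct sum of the blocks

$$\begin{bmatrix}\psi_j-\theta&-b_j\\-b_j&\varepsilon+\theta\end{bmatrix}.$$

Each block has positive trace. So it has no negative eigenvalue if $\theta\in\mathcal I_j$, and one otherwise. Thus $\rho_\gamma(\theta)=\#\{j:\theta\in\mathcal I_j\}$, and Corollary 1 applies. □

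Equalizing the channels separately takes one noise channel for each nonempty interval. If the intervals are disjoint, a joint equalizer needs only one.

This happens for every $n$. The equality $\mathcal I_j=[\alpha_j,\beta_j]$ is equivalent to

$$\psi_j=\varepsilon+\alpha_j+\beta_j,\qquad b_j^2=(\varepsilon+\alpha_j)(\varepsilon+\beta_j). \tag{12}$$

With $\sigma_u=0$ and $\varepsilon<1$, suitable $k_j$ and $\sigma_j$ therefore produce any compact intervals in $(0,1-\varepsilon)$.

When $0<\alpha_1<\beta_1<\alpha_2<\dots<\beta_n$, the joint equalizer can be built as a chain of beamsplitters. Let $h_j=\sqrt{(\varepsilon+\alpha_j)/(\varepsilon+\beta_j)}$ and $m_j=\sqrt{1-h_j^2}$. With $z_1$ in the vacuum state, set

$$\hat u_j=h_jy_j+m_jz_j,\qquad z_{j+1}=-m_jy_j+h_jz_j .$$

To verify the cost, take $x\in\mathbf C^n$ and define recursively

$$\zeta_{n+1}=0,\qquad v_j=h_jx_j-m_j\zeta_{j+1},\qquad \zeta_j=m_jx_j+h_j\zeta_{j+1}.$$

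Then $v=H_{11}^\dagger x$. By (2) and (12),

$$\begin{aligned}(P_e-\gamma^2I)[x]&=\sum_j\big(\psi_j|v_j|^2-2b_j\operatorname{Re}(\bar v_jx_j)+\varepsilon|x_j|^2\big)\\&=\sum_j\big(\beta_j|\zeta_{j+1}|^2-\alpha_j|\zeta_j|^2\big).\end{aligned}$$

This is negative unless all $\zeta_j$ vanish, and in that case $x=0$. The field discarded by each stage is cold enough to serve as the noise input of the next.

### 6.2. Equalization of a second-order channel

This example shows that the count at zero lag can exceed (7) by $n$. Let $\Sigma_u=\Sigma_w=0$, and take

$$p(s)=s^2+\sqrt2s+1,\qquad d(s)=s^2+2\sqrt2s+4,\qquad G(s)=\frac1{d(s)}\begin{bmatrix}p(s)&\sqrt{15}\\-\sqrt{15}&p(-s)\end{bmatrix}\otimes I_n .$$

Then $G_{11}=gI_n$, where $g=p/d$ and $|g(i\omega)|^2=(1+\omega^4)/(16+\omega^4)$.

**Proposition 2.** *For each $n\ge1$ there is $\epsilon>0$ with the following property. If $\frac32<\gamma^2<\frac32+\epsilon$, then $r(\gamma)=0$, while the least number of noise channels that guarantees $\gamma$ at zero lag is $n$.*

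*Proof:* The function

$$H(s)=\frac1{4p(s)}\begin{bmatrix}d(s)&\sqrt{15}\,s^2\\-\sqrt{15}\,s^2&d(-s)\end{bmatrix}\otimes I_n$$

is inner, and $gH_{11}=\frac14I$. With $n$ vacuum channels it has cost $\frac32$ at zero lag. So every $\gamma^2>\frac32$ is attainable, and $r(\gamma)=0$ by Theorem 2.

Suppose that zero-lag equalizers $H^{(k)}$ with fewer than $n$ noise channels guarantee levels $\gamma_k^2\downarrow\frac32$. Put $t_k=1-\gamma_k^2/2$, which we may assume positive, and

$$Z_k=gH^{(k)}_{11}-t_kI .$$

By (2), $\operatorname{Re}Z_k\ge0$ on the axis, and hence in the half-plane. Since $H^{(k)}_{12}$ has rank less than $n$, we have $\|H^{(k)}_{11}(i\omega)\|=1$ almost everywhere. Using also $(Z_k+t_kI)(Z_k+t_kI)^\dagger\le|g|^2I$, we obtain

$$|g|-\tfrac14\ \le\ \|Z_k\|\ \le\ \sqrt{|g|^2-t_k^2}\ \le\ \min\left\{1,\ \tfrac14(\omega^2+a_k^2)\right\}, \tag{13}$$

where $a_k=(1-16t_k^2)^{1/4}\to0$. The maximum principle, applied to $Z_k/(s+a_k)^2$, gives $\|Z_k(s)\|\le|s+a_k|^2/4$ in the half-plane.

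Pass to a subsequence converging locally uniformly to $Z$. Then $\operatorname{Re}Z\ge0$ and $\|Z(s)\|\le|s|^2/4$. Harnack's inequality gives $\operatorname{Re}Z(1)\le x^{-1}\operatorname{Re}Z(x)$ for $0<x<1$. Letting $x\to0$ shows that $\operatorname{Re}Z$ vanishes at $1$, and hence everywhere. So $Z$ is constant, and the bound forces $Z=0$. In particular, $Z_k(1)\to0$.

Let $d\mu=d\omega/(\pi(1+\omega^2))$. By the Poisson formula and $\|Z_k\|\le1$,

$$\begin{aligned}\int\operatorname{tr}(Z_kZ_k^\dagger)\,d\mu&=\int\operatorname{tr}\big(Z_k(Z_k+Z_k^\dagger)\big)\,d\mu-\operatorname{tr}\big(Z_k(1)^2\big)\\&\le2\operatorname{tr}\operatorname{Re}Z_k(1)+\big|\operatorname{tr}\big(Z_k(1)^2\big)\big|\ \to\ 0 .\end{aligned}$$

This contradicts the first inequality in (13), because $|g(i\omega)|>\frac14$ for $\omega\ne0$. □

## 7. Conclusions

We have determined which noise channels allow a passive coherent equalizer to guarantee a given cost. The result covers static channels, and dynamic channels when the lag is unrestricted. The inertia of $\Phi_\gamma-\theta J$ gives both the number of noise channels and the bounds on their intensities. The synthesis rests on the connectedness of the nonconvex feasible set at each frequency. In this setting, noise channels are needed only when some output modes are entanglement breaking, and they can be shared between independent channels.

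Two questions remain open. The proof gives no explicit bound on the lag. Also, for dynamic channels at a prescribed lag, (7) is only a lower bound on the number of noise channels, and Proposition 2 shows that it can be far from tight.
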